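\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[sc]{mathpazo}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{MTE with Rare Responders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study inference on the Marginal Treatment Effect (MTE) curve when almost nobody responds to the instrument. We assume a randomized scalar instrument that moves everyone in the same direction, bounded outcomes, and a known H\"older bound of order at most one on the curve. We give a confidence band that is valid in finite samples for any share of responders. At every distribution satisfying regularity and dispersion conditions, its width at interior points matches, up to a squared logarithm, an explicit lower bound for all valid intervals. This width depends on how well outcomes reveal who the responders are. In the normal Roy model, with outcomes censored at $\pm\log n$ and with take-up and the share of responders both of order $n^{-\beta}$, the band shrinks if $\beta<1/(2-\rho^2)$, and no valid interval does if $\beta>1/(2-\rho^2)$. Here $\rho$ is the correlation between the selection error and the untreated outcome. Selection on unobservables can therefore make the MTE estimable beyond the weak-instrument boundary $\beta=1/2$.
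\end{abstract}

\textbf{Keywords}: Marginal Treatment Effects, Non-responders, Weak Instruments, Confidence Bands.

\section{Introduction}

The marginal treatment effect (MTE) of \cite{bm} and \cite{hv} is the average gain from treatment among people at the margin of participation. The local instrumental variable (LIV) approach recovers it from those whose choice is changed by the instrument. \cite{ms} point out that such people may be few. They divide the population into responders, who follow a generalized Roy model, and non-responders, who ignore the instrument. Letting the share $\lambda$ of responders vanish with the sample size $n$, they obtain a counterpart of the weak instruments of \cite{ss}, in which estimation breaks down at $\lambda=n^{-1/2}$. They leave open the construction of valid confidence intervals for the MTE curve.

In this paper we construct such intervals and determine how short they can be. The instrument is a randomized, continuous, scalar incentive. Outcomes are bounded, and the MTE is H\"older of known order $s\le1$, with a known constant, as a function of the incentive. There is a natural guess for the answer. A Wald ratio between adjacent windows of length $b$ has worst-case bias of order $b^s$ and standard error of order $(n\lambda^2b^3)^{-1/2}$. Balancing the two gives
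\begin{equation}\label{eq:liv}
(n\lambda^2)^{-s/(2s+3)},
\end{equation}
the rate of \cite{stone} for a derivative with $n\lambda^2$ observations. We call \eqref{eq:liv} the LIV rate. It turns out to be only the worst case.

We have three main results. The first is a band that covers the whole curve in finite samples, for every $\lambda$. Under a regularity condition, its width away from the ends of the instrument's range is at most of order $\omega_n\log^2n$, where $\omega_n$ is an explicit functional of the distribution of the data. The second shows that, under a further dispersion condition, every valid interval has length at least of order $\omega_n$ at that same distribution. This includes intervals designed with that distribution in mind. Thus $\omega_n$ measures the strength of the instrument for the MTE, one distribution at a time. It can be smaller than \eqref{eq:liv} by a power of $n$.

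The third result evaluates $\omega_n$ in the normal Roy model with rare take-up and outcomes censored at $\pm\log n$. When take-up and $\lambda$ are of order $n^{-\beta}$, the boundary for consistent inference is
\[
\beta=\frac1{2-\rho^2},
\]
where $\rho$ is the correlation between the selection error and the untreated outcome. Below the boundary we find the exact exponent of the optimal width. The band uses neither normality nor the value of $\rho$.

The reason for these gains is that rare responders tend to be unusual people. Suppose that their outcomes lie in a region containing few non-responders. They can then be counted accurately in that region. What remains is to certify that few responders are hidden elsewhere, and the model offers two ways to do it. The responders who leave the untreated group are as many as those who join the treated group. Also, a narrow window of incentives cannot contain more responders than a wide one. Our upper bound alternates between these two comparisons across scales. Our lower bound shows that they exhaust the available information, up to logarithms.

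The closest work on inference is \cite{ren}, who gives weak-instrument-robust confidence sets for functionals of the MTE, with a discrete instrument and parametric marginal treatment responses. \cite{cl} and \cite{su} study semiparametric MTE models with strong instruments. For the LATE, \cite{slm} show that the robust score interval asymptotically agrees with the Wald interval at a fixed distribution. \cite{cs} gain precision by predicting compliance from covariates, which in general changes the estimand. Our gains come from outcomes and leave the estimand unchanged. The non-negativity of complier outcome distributions is well known as a testable implication \citep{hv,kitagawa}, and \cite{ir} and \cite{cheng} use it to improve estimates of complier effects. These papers do not derive optimal rates for the MTE curve as responders become rare.

We also borrow from nonparametric statistics. Projecting a distribution-free confidence region onto a constrained model follows \cite{hs}. Lower bounds through nearby alternatives are as in \cite{dl} and \cite{low}, and judging an interval at each distribution separately is as in \cite{clx}. The scaling in our normal example is the one found in the detection of sparse mixtures \citep{dj,cjj}.

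Section \ref{sec:model} sets out the model. Section \ref{sec:band} contains the band and the two bounds on width. Section \ref{sec:rates} computes the width in leading cases, Section \ref{sec:weak} treats the normal Roy model, and Section \ref{sec:conclusion} concludes.

\section{Non-response and MTE}\label{sec:model}

\subsection{The Model}

We work within a cell of covariates and omit them from the notation. The econometrician observes $n\ge2$ independent copies of $(Y,D,Z)$, where $D$ is the treatment received and $Y=DY(1)+(1-D)Y(0)$. Each individual has a threshold $\tau\in[0,1]\cup\{-\infty,+\infty\}$, and
\[
D=\one\{Z\ge\tau\}.
\]
Responders, denoted by $S=1$, have $\tau\in[0,1]$. For the selection equation $D=\one\{\mu(Z)\ge V\}$ with $\mu$ continuous and strictly increasing, their threshold is $\mu^{-1}(V)$. Non-responders are always-takers ($\tau=-\infty$) or never-takers ($\tau=+\infty$). We write $\lambda=\Pr(S=1)>0$, so that $\delta=1-\lambda$ is the share of non-responders. Response status may depend on the potential outcomes.

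The responders' propensity score is $P(z)=\Pr(\tau\le z\mid S=1)$. The observed propensity score runs from $\underline p^*=\Pr(\tau=-\infty)$ to $\overline p^*=\underline p^*+\lambda$. The object of interest is
\[
m(z)=\E[Y(1)-Y(0)\mid\tau=z].
\]
When $P$ is continuous and strictly increasing, $m(z)$ is the responders' MTE evaluated at $P(z)$.\footnote{We index the curve by the incentive because $P(z)$ depends on who counts as a responder. In a sample of size $n$, a non-responder cannot be told apart from a responder whose threshold is within $o(1/n)$ of an endpoint.}

\begin{assumption}\label{as:model}\textbf{Maintained Model.}
\begin{enumerate}
\item $Z$ is uniform on $[0,1]$ and independent of $(\tau,Y(0),Y(1))$.
\item $Y(0)$ and $Y(1)$ take values in $[0,1]$.
\item The responders' thresholds have support $[0,1]$, and $|m(z)-m(z')|\le L|z-z'|^s$ for known $L>0$ and $s\in(0,1]$.
\end{enumerate}
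\end{assumption}

Uniformity is a normalization when the incentive is drawn from a known continuous distribution. Let $\mathcal M$ be the set of all laws of $(Z,\tau,Y(0),Y(1))$ satisfying Assumption \ref{as:model}. We write $\PP$ for the true law, $\QQ$ for a generic element of $\mathcal M$, and $m_\QQ$ for its curve. Objects without a label refer to $\PP$. Fix $\alpha\in(0,1/3)$. A confidence interval for $m(z)$ is \emph{valid} if, under every $\QQ\in\mathcal M$, it contains $m_\QQ(z)$ with probability at least $1-\alpha$.

\begin{remark}
Lemma 2 of \cite{ms} multiplies the LIV curve by $1/\lambda$, and their Theorem 1 concludes that its integral is the responders' average effect. That factor arises in their misclassification variant, but not under non-response. For example, if $Y(1)=1$ and $Y(0)=0$, then $Y=D$. The LIV curve equals one and integrates to $\lambda$ over $[\underline p^*,\overline p^*]$, while the average effect is one. We do not use those two results.
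\end{remark}

\subsection{The Outcomes of Responders}

For $d\in\{0,1\}$ and Borel $T\subset[0,1]$, let $G_d(T)=\Pr(Y(d)\in T\mid S=1)$, $G_d(T\mid t)=\Pr(Y(d)\in T\mid\tau=t)$, and $R_d=\lambda G_d$. Also let
\[
\nu_0(T)=\Pr(Y(0)\in T,\ \tau\ne-\infty),\qquad
\nu_1(T)=\Pr(Y(1)\in T,\ \tau\ne+\infty).
\]
The measure $\nu_d$ describes everyone who can be observed in treatment state $d$. The density $r_d=dR_d/d\nu_d\in[0,1]$ is the probability that such a person is a responder, given the outcome. The smaller of the total masses of $\nu_0$ and $\nu_1$ is
\[
\pi=\min\{1-\underline p^*,\ \overline p^*\}\ge\lambda .
\]

The next two assumptions concern only the law at which we evaluate the width. They play no part in coverage, and the constant $K\ge4$ need not be known.

\begin{assumption}\label{as:reg}\textbf{Regularity.} $L\le K$, and for $d=0,1$:
\begin{enumerate}
\item The responders' thresholds have a density $g$ with $1/K\le g\le K$, and $G_d/K\le G_d(\cdot\mid t)\le KG_d$ for all $t\in[0,1]$.
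\item For some version of $r_d$, every level set $\{r_d>u\}$ is a union of at most $K$ intervals.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:disp}\textbf{Dispersion and Slack.} $\lambda\le1/2$, $L\ge1/K$, and $m$ satisfies the H\"older bound with constant $L/2$. For $d=0,1$ and every $u>0$, the probability distributions proportional to $\nu_d$ and to $\min(r_d,u)\,\nu_d$ have variance at least $1/K$.
\end{assumption}

Assumption \ref{as:reg} compares responders with one another. It allows them to be very different from non-responders. Assumption \ref{as:disp} is needed only for the lower bound. It rules out outcomes that are nearly constant where responders and non-responders overlap.

We write $x\lesssim y$ if $x\le K^Cy$ for an absolute constant $C$, and $x\asymp y$ if also $y\lesssim x$. All such statements hold for each $n$, so $\PP$ and $K$ may change with $n$.

Fix $z\in[1/K,1-1/K]$. For a scale $b\in(0,1]$, define
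\[
w_b(t)=\Big(1-\frac{4K|t-z|}b\Big)_+,\qquad
W^\QQ_{d,b}(T)=\E_\QQ\big[w_b(\tau)\one\{Y(d)\in T\}\big].
\]
The measure $W^\QQ_{d,b}$ records the outcomes of responders with thresholds near $z$.

\begin{lemma}\label{lem:window}
Let $\QQ\in\mathcal M$. The measures $W^\QQ_{d,b}$ are non-negative and nondecreasing in $b$, and $W^\QQ_{0,b}$ and $W^\QQ_{1,b}$ have the same total mass. With $c=b/(4K)$,
\begin{align}
(2d-1)\,c\,W^\QQ_{d,b}(T)={}&\QQ(z\le Z<z+c,\ Y\in T,\ D=d)\notag\\
&-\QQ(z-c\le Z<z,\ Y\in T,\ D=d).\label{eq:window}
\end{align}
\end{lemma}

\begin{proof}
The function $w_b$ is non-negative and nondecreasing in $b$, and both total masses equal $\E_\QQ w_b(\tau)$. Conditionally on $(\tau,Y(0),Y(1))$, the probability of $\{z\le Z<z+c,\ Z\ge\tau\}$ minus that of $\{z-c\le Z<z,\ Z\ge\tau\}$ is $(c-|\tau-z|)_+=c\,w_b(\tau)$. With $Z<\tau$ in place of $Z\ge\tau$, the difference changes sign. Multiply by $\one\{Y(d)\in T\}$ and take expectations.
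\end{proof}

\section{A confidence band and its optimal width}\label{sec:band}

We first define the width. Suppose that we look for the responders in a window of scale $b$ only among outcomes in a set $T$. We miss a mass of about $bR_d(T^c)$, and we count the rest with a sampling error of about $\sqrt{\nu_d(T)/(nb)}$. The best compromise is
\begin{equation}\label{eq:F}
F_d(b)=\inf_T\bigg\{bR_d(T^c)+\sqrt{\frac{\nu_d(T)}{nb}}\bigg\},
\end{equation}
where the infimum is over Borel sets. Define
\begin{align}
\Psi(b)&=\max\bigg\{F_0(b),\ F_1(b),\ \sup_{b\le b'\le1}\min\{F_0(b'),F_1(b')\},\ \sqrt{\frac\pi n}\bigg\},\label{eq:Psi}\\
\omega_n&=\min\bigg\{1,\ \inf_{0<b\le1}\Big[b^s+\frac{\Psi(b)}{\lambda b}\Big]\bigg\}.\label{eq:omega}
\end{align}
Each term of \eqref{eq:Psi} corresponds to a change in the model that the data cannot detect. The first two correspond to altering the outcomes of responders near $z$. The third corresponds to moving responders toward $z$ from a wider window, which requires them to be hard to see in \emph{both} treatment states. The last corresponds to turning non-responders into responders.

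Two facts follow from \eqref{eq:F}. For $b\le b'$,
\begin{equation}\label{eq:scale}
\sqrt{b/b'}\,F_d(b)\le F_d(b')\le(b'/b)F_d(b),
\end{equation}
so $F_d$ and $\Psi$ are continuous. Also, every $T$ has $R_d(T^c)\ge\lambda/2$ or $\nu_d(T)\ge R_d(T)\ge\lambda/2$. Hence
\begin{equation}\label{eq:Flow}
F_d(b)\ge\min\bigg\{\frac{\lambda b}2,\ \sqrt{\frac\lambda{2nb}}\bigg\}.
\end{equation}
The next lemma supplies a set for the upper bound and a perturbation for the lower bound.

\begin{lemma}\label{lem:dual}
For each $d$ and $b$ there is $u>0$ with the following properties. The set $T_d(b)=\{r_d>u\}$ makes the expression in braces in \eqref{eq:F} at most $2F_d(b)$. The probability distribution $H_{d,b}$ proportional to $\min(r_d,u)\,\nu_d$ satisfies
\begin{equation}\label{eq:H}
H_{d,b}\le\frac{2\lambda b}{F_d(b)}\,G_d,\qquad
\int\Big(\frac{dH_{d,b}}{d\nu_d}\Big)^2d\nu_d\le\frac4{nb\,F_d(b)^2}.
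\end{equation}
\end{lemma}

\begin{proof}
Drop the index $d$, and let $A(T)$ be the expression in braces. Put $h=b\min(r,u)$, $M=\int h\,d\nu$ and $T=\{r>u\}$. Then $M=bu\,\nu(T)+bR(T^c)$.

If $nb\int(br)^2d\nu\le1$, take $u=1$. Then $T$ is empty and $A(T)=M$. Otherwise choose $u$ so that $nb\int h^2d\nu=1$. Since $h\le bu$, we have $1/(nb)\le buM$, and so $\nu(T)/(nb)\le bu\,\nu(T)M\le M^2$. In both cases $A(T)\le2M$ and $\int h^2d\nu\le1/(nb)$.

For any set $T'$, bound $h$ by $br$ outside $T'$ and use the Cauchy--Schwarz inequality on $T'$. This gives $M\le A(T')$. Therefore $M\le F(b)\le A(T)\le2M$. All the claims follow, because $dH_{d,b}/d\nu=h/M$ and $h\le br$.
\end{proof}

We now construct the band. Let $\mathcal C$ be the class of events $\{Z\in I,\ Y\in T,\ D=d\}$ in which $I$ and $T$ are intervals. Let $\PP_n$ be the empirical distribution, and put $\kappa=4\log\{16(2n+1)^4/\alpha\}$. Define
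\[
\mathcal R=\Big\{\QQ\in\mathcal M:\ \big|\sqrt{\QQ(E)}-\sqrt{\PP_n(E)}\big|\le\sqrt{\kappa/n}\ \text{ for all }E\in\mathcal C\Big\}
\]
and
\[
\mathcal B(z)=\Big[\inf_{\QQ\in\mathcal R}m_\QQ(z),\ \sup_{\QQ\in\mathcal R}m_\QQ(z)\Big].
\]
The band is empty if $\mathcal R$ is empty. Its only inputs are $s$, $L$ and $\alpha$. The square roots make the constraints tighter on events of small probability.

\begin{theorem}\label{th:upper}
Let Assumption \ref{as:model} hold. With probability at least $1-\alpha$ we have $\PP\in\mathcal R$, and hence $m(z)\in\mathcal B(z)$ for all $z\in[0,1]$. If Assumption \ref{as:reg} also holds, then on the same event
\[
\sup_{1/K\le z\le1-1/K}\operatorname{length}\mathcal B(z)\ \lesssim\ \kappa\,(\log n)\,\omega_n .
\]
\end{theorem}

\begin{proof}
\emph{Coverage.} We use the relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem 5.1]{bbl}. If a class of events picks out at most $N$ subsets of any $2n$ points, then each of
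\[
\sup_E\frac{\PP(E)-\PP_n(E)}{\sqrt{\PP(E)}}\qquad\text{and}\qquad
\sup_E\frac{\PP_n(E)-\PP(E)}{\sqrt{\PP_n(E)}}
\]
exceeds $\eta$ with probability at most $4Ne^{-n\eta^2/4}$. For $\mathcal C$ we can take $N=2(2n+1)^4$. Since $\sqrt x-\sqrt y\le(x-y)/\sqrt x$ for $x>y\ge0$, the choice $\eta^2=\kappa/n$ gives the first claim.

\emph{Width.} Suppose that $\PP\in\mathcal R$. Fix $\QQ\in\mathcal R$, $z\in[1/K,1-1/K]$ and $b\in(0,1]$, and write $\Psi=\Psi(b)$. Since both curves take values in $[-1,1]$, it suffices to prove
\begin{equation}\label{eq:goal}
|m_\QQ(z)-m(z)|\lesssim b^s+\kappa(\log n)\frac\Psi{\lambda b},
\end{equation}
and we may assume $\Psi<\lambda b/2$. Then \eqref{eq:Flow} gives $\lambda/(2nb)\le\Psi^2\le\Psi\lambda/2$, so
\begin{equation}\label{eq:small}
1/(nb)\le\Psi\le1 .
\end{equation}

\emph{Step 1: direct counts.} Every $E\in\mathcal C$ satisfies $|\QQ(E)-\PP(E)|\le4\sqrt{\kappa\PP(E)/n}+4\kappa/n$. Moreover, $\PP(Z\in I,Y\in T,D=d)\le|I|\,\nu_d(T)$. Insert these bounds in \eqref{eq:window} and use \eqref{eq:small}. For $b'\in[b,1]$ and any union $T$ of at most $2K$ intervals, we obtain
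\begin{equation}\label{eq:count}
\big|W^\QQ_{d,b'}(T)-W^\PP_{d,b'}(T)\big|\lesssim\kappa\sqrt{\frac{\nu_d(T)}{nb'}}+\kappa\Psi .
\end{equation}
By Assumption \ref{as:reg}.2, this applies to the sets $T_d(b')$, their complements, their pairwise differences, and their intersections with an interval.

Call state $d$ \emph{good at $b'$} if $F_d(b')\le2\Psi$. Assumption \ref{as:reg}.1 gives $W^\PP_{d,b'}\lesssim b'R_d$. So, by Lemma \ref{lem:dual}, a good state satisfies
\begin{equation}\label{eq:good}
W^\PP_{d,b'}\big(T_d(b')^c\big)\lesssim\Psi,\qquad
\sqrt{\frac{\nu_d(T_d(b'))}{nb'}}\lesssim\Psi .
\end{equation}

\emph{Step 2: hidden responders.} Let $x_d(b')=W^\QQ_{d,b'}(T_d(b')^c)$. This is the mass of responders that $\QQ$ places outside the set where we can count accurately. We record three inequalities.

(a) If both states are good at $b'$, then $|x_0(b')-x_1(b')|\lesssim\kappa\Psi$. Indeed, equality of total masses gives
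\[
x_0(b')-x_1(b')=W^\QQ_{1,b'}(T_1(b'))-W^\QQ_{0,b'}(T_0(b')).
\]
By \eqref{eq:count} and \eqref{eq:good}, replacing $\QQ$ by $\PP$ on the right causes an error $\lesssim\kappa\Psi$. After the replacement, the right side equals $W^\PP_{0,b'}(T_0(b')^c)-W^\PP_{1,b'}(T_1(b')^c)$, and \eqref{eq:good} applies again.

(b) If $b'\le b''\le2b'$ and state $d$ is good at both scales, then $x_d(b')-x_d(b'')\lesssim\kappa\Psi$. Indeed, non-negativity and monotonicity in the scale give
\[
x_d(b')\le x_d(b'')+W^\QQ_{d,b'}\big(T_d(b'')\setminus T_d(b')\big).
\]
Under $\PP$ the last term is $\lesssim\Psi$, by the first part of \eqref{eq:good} at $b'$. Passing to $\QQ$ causes an error $\lesssim\kappa\Psi$, by \eqref{eq:count} and the second part of \eqref{eq:good} at $b''$.

(c) Let $d^*$ be a state for which $\nu_{d^*}$ has total mass $\pi$. Taking $T=[0,1]$ in \eqref{eq:F} shows that $F_{d^*}(1)\le\sqrt{\pi/n}\le\Psi$. Applying \eqref{eq:count} to $T_{d^*}(1)^c$, and then \eqref{eq:good}, gives $x_{d^*}(1)\lesssim\kappa\Psi$.

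\emph{Step 3: passing through the scales.} Let $b_j=\min(2^jb,1)$ for $0\le j\le J=\lceil\log_2(1/b)\rceil$. By \eqref{eq:small}, $J+1\lesssim\log n$. The third term of \eqref{eq:Psi} lets us choose states $d_j$ with $F_{d_j}(b_j)\le\Psi$, and by (c) we can take $d_J=d^*$. By \eqref{eq:scale}, state $d_{j+1}$ is also good at $b_j$. Use (a) to switch from $d_j$ to $d_{j+1}$ at scale $b_j$, if they differ, and then use (b). This yields
\[
x_{d_j}(b_j)-x_{d_{j+1}}(b_{j+1})\lesssim\kappa\Psi .
\]
Summing over $j$ and using (c) gives $x_{d_0}(b)\lesssim\kappa(\log n)\Psi$. Both states are good at $b$, so by (a) this bound holds for both $x_0(b)$ and $x_1(b)$.

\emph{Step 4: the local Wald ratio.} Split any interval $T$ into its parts inside and outside $T_d(b)$. Apply \eqref{eq:count} and \eqref{eq:good} to the first part, and Step 3 and \eqref{eq:good} to the second. We get
\[
\epsilon:=\max_d\ \sup_{T\text{ interval}}\big|W^\QQ_{d,b}(T)-W^\PP_{d,b}(T)\big|\lesssim\kappa(\log n)\Psi .
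\]
Define
\[
\theta_\QQ=\frac{\E_\QQ[w_b(\tau)(Y(1)-Y(0))]}{\E_\QQ w_b(\tau)}
=\frac{\int y\,dW^\QQ_{1,b}-\int y\,dW^\QQ_{0,b}}{W^\QQ_{1,b}([0,1])},
\]
and define $\theta_\PP$ likewise. Since $\int y\,dW=\int_0^1W((y,1])\,dy$, the two numerators differ by at most $2\epsilon$. The denominators differ by at most $\epsilon$, and $|\theta_\QQ|\le1$. Therefore
\[
|\theta_\QQ-\theta_\PP|\le\frac{3\epsilon}{\E_\PP w_b(\tau)}\lesssim\frac\epsilon{\lambda b}.
\]
Finally, $\theta_\QQ$ is an average of $m_\QQ$ over points within $b$ of $z$. Hence $|\theta_\QQ-m_\QQ(z)|\le Lb^s$, and the same holds for $\PP$. This proves \eqref{eq:goal}.
\end{proof}

The next result shows that no valid procedure can do much better at $\PP$.

\begin{theorem}\label{th:lower}
Let $\PP$ satisfy Assumptions \ref{as:model}, \ref{as:reg} and \ref{as:disp}, and let $z\in[1/K,1-1/K]$. There is an absolute constant $C$ such that every valid confidence interval for $m(z)$ has length at least $\alpha K^{-C}\omega_n$ with $\PP$-probability at least $1-3\alpha$.
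\end{theorem}

\begin{proof}
If $\Psi(1)\ge\lambda$, take $b=1$. Otherwise, since $\Psi$ is continuous and $\Psi\ge\sqrt{\pi/n}>0$, we can choose $b$ with $\Psi(b)=\lambda b^{1+s}$. In both cases
\begin{equation}\label{eq:b}
\Psi(b)\ge\lambda b^{1+s},\qquad\omega_n\le2b^s .
\end{equation}
Let $\gamma=\alpha K^{-C'}$, where $C'$ is a sufficiently large absolute constant. We construct $\QQ\in\mathcal M$ with
\begin{equation}\label{eq:alt}
|m_\QQ(z)-m(z)|\ge\frac{\gamma b^s}{2K},\qquad\chi^2\lesssim\frac{\gamma^2}n,
\end{equation}
where $\chi^2$ is the chi-square divergence of the law of $(Y,D,Z)$ under $\QQ$ from its law under $\PP$.

This is enough. For $C'$ large we have $\chi^2\le\alpha^2/n$. The total variation distance between the two laws of the sample is then at most $\frac12\{(1+\chi^2)^n-1\}^{1/2}\le\alpha$. So, with $\PP$-probability at least $1-3\alpha$, a valid interval contains both $m(z)$ and $m_\QQ(z)$.

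\emph{The form of the alternative.} Let $\Gamma_0$ and $\Gamma_1$ be signed measures with a common total mass $e\in\{0,1\}$, and let $\zeta$ be a function on $[0,1]$. For responders, set
\begin{equation}\label{eq:Q}
\QQ(\tau\in dt,\ Y(d)\in dy)=\lambda g(t)\,dt\,\big[G_d(dy\mid t)+\zeta(t)\Gamma_d(dy)\big].
\end{equation}
The two states give the same marginal for $\tau$. If the brackets are non-negative, we obtain a joint law by making $Y(0)$ and $Y(1)$ independent given $\tau$. With $\Delta=\int y\,d\Gamma_1-\int y\,d\Gamma_0$,
\begin{equation}\label{eq:shift}
m_\QQ(t)-m(t)=\frac{\zeta(t)\,\{\Delta-e\,m(t)\}}{1+e\,\zeta(t)} .
\end{equation}
In each case below, the supremum norm and the H\"older seminorm of $\zeta$ are $\lesssim\gamma$, and
\begin{equation}\label{eq:req}
\zeta(z)=\gamma b^s,\qquad|\Delta|\le1,\qquad|\Delta-e\,m(z)|\ge1/K .
\end{equation}
For $C'$ large, it follows that $|\zeta|\le1/2$ and that \eqref{eq:shift} has H\"older seminorm at most $L/2$. So $\QQ$ satisfies Assumption \ref{as:model}.3 and the first part of \eqref{eq:alt}. It remains to choose $\zeta$, $\Gamma_0$ and $\Gamma_1$, to check non-negativity, and to bound $\chi^2$.

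For a distribution $H$ on $[0,1]$ with mean $\bar y$, write $\dot H(dy)=(y-\bar y)H(dy)$. Then $|\dot H|\le H$, the total mass of $\dot H$ is zero, and $\int y\,d\dot H$ is the variance of $H$. Also put $U(z')=\lambda\int_0^{z'}\zeta g$. By \eqref{eq:Psi} and \eqref{eq:b}, one of three cases occurs.

\emph{Case 1: $F_d(b)\ge\lambda b^{1+s}$ for some $d$.} Put $b'=b$, $\Gamma_d=\dot H_{d,b}$ and $\Gamma_{1-d}=0$. Then $e=0$, and $|\Delta|\ge1/K$ by Assumption \ref{as:disp}.

\emph{Case 2: $\min\{F_0(b'),F_1(b')\}\ge\lambda b^{1+s}$ for some $b'\in[b,1]$.} Put $\Gamma_0=H_{0,b'}$ and $\Gamma_1=H_{1,b'}\pm\dot H_{1,b'}$. Both are probability distributions, so $e=1$. The two signs give values of $\Delta$ at least $2/K$ apart, and we choose one that satisfies \eqref{eq:req}.

We complete these two cases together. Let $\tilde w(t)=w_{b'}(t-b'/(4K))$, which vanishes at $z$, and let
\[
\zeta=\gamma b^s(w_b-c\,\tilde w),\qquad c=\frac{\int w_bg}{\int\tilde wg}\le\frac{K^2b}{b'} .
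\]
The H\"older seminorms of $w_b$ and $\tilde w$ are $\lesssim b^{-s}$, so $\zeta$ has the required bounds. Since $\int\zeta g=0$, the mass of responders is unchanged. We leave the non-responders as they are.

By \eqref{eq:H} and Assumption \ref{as:reg}.1,
\[
|\Gamma_d|\lesssim(b'/b)\,b^{-s}\,G_d(\cdot\mid t)\qquad\text{for }d=0,1\text{ and all }t.
\]
In Case 1 we have $b'=b$ and $|\zeta|\lesssim\gamma b^s$. In Case 2 the $\Gamma_d$ are non-negative, and the negative part of $\zeta$ is $\lesssim\gamma b^s\,b/b'$. So \eqref{eq:Q} is non-negative for $C'$ large.

Given $Z=z'$, the measure $\Pr(Y\in\cdot\,,D=d\mid Z=z')$ changes by $(2d-1)U(z')\Gamma_d$. We have $|U|\lesssim\gamma\lambda b^{1+s}$. Moreover, $U$ vanishes outside an interval of length at most $b'$ contained in $[1/(2K),1-1/(2K)]$. On that interval, Assumption \ref{as:reg}.1 gives
\begin{equation}\label{eq:dom}
\PP(Y\in\cdot\,,D=d\mid Z=z')\ge\nu_d/(2K^3).
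\end{equation}
Using \eqref{eq:H} for each nonzero $\Gamma_d$,
\[
\chi^2\lesssim b'\,(\gamma\lambda b^{1+s})^2\sum_d\int\Big(\frac{d\Gamma_d}{d\nu_d}\Big)^2d\nu_d
\lesssim\frac{b'\,(\gamma\lambda b^{1+s})^2}{nb'\,(\lambda b^{1+s})^2}=\frac{\gamma^2}n .
\]

\emph{Case 3: $\sqrt{\pi/n}\ge\lambda b^{1+s}$.} Since $\lambda\le1/2$, either never-takers or always-takers have mass at least $1/4$. Replacing $(Z,D)$ by $(1-Z,1-D)$ exchanges the two groups and the two states, so assume that never-takers do. Let $\Gamma_0$ be the distribution of $Y(0)$ among never-takers. Let $H$ be $\nu_1$ normalized to mass one, and put $\Gamma_1=H\pm\dot H$, with the sign chosen as in Case 2. Take $\zeta=\gamma b^sw_b$. Then \eqref{eq:Q} is non-negative. It adds responders of mass $U(1)\lesssim\gamma\lambda b^{1+s}$, which is below $1/4$ for $C'$ large. We remove the same mass proportionally from the never-takers.

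Given $Z=z'$, the observed measure in state $d$ again changes by $(2d-1)U(z')\Gamma_d$. Under $\PP$, the untreated measure is at least $\Gamma_0/4$. The treated measure satisfies \eqref{eq:dom} for all $z'\ge1/(2K)$, and $U$ vanishes for smaller $z'$. Since $\nu_1$ has mass at least $\pi$,
\[
\chi^2\lesssim U(1)^2\Big(1+\frac1\pi\Big)\lesssim\frac{\gamma^2}n .
\]
This proves \eqref{eq:alt} in all cases.
\end{proof}

\begin{remark}
For fixed $K$ and $\alpha$, the bounds in Theorems \ref{th:upper} and \ref{th:lower} differ by a factor of order $\log^2n$. Projecting $\mathcal R$ also gives simultaneously valid intervals for the LATE and any other parameter of the model. We make no claim of optimality for those intervals.
\end{remark}

\section{Rates under partial separation}\label{sec:rates}

We now evaluate $\omega_n$. The corollaries below are statements about the functional \eqref{eq:omega}. They describe the optimal width whenever the assumptions of the two theorems hold. We repeatedly use the fact that, for $x,j>0$,
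\begin{equation}\label{eq:opt}
\min\Big\{1,\ \inf_{0<b\le1}\big(b^s+xb^{-j}\big)\Big\}\asymp\min\big\{1,\ x^{s/(s+j)}\big\}.
\end{equation}
With several terms of the form $xb^{-j}$ the rates add, as can be seen by taking the largest of the separate choices of $b$.

\begin{corollary}\label{cor:range}
For every $\PP\in\mathcal M$,
\[
\min\Big\{1,\ (n\lambda)^{-\frac s{2s+3}}+(n\lambda^2/\pi)^{-\frac s{2s+2}}\Big\}\ \lesssim\ \omega_n\ \lesssim\ \min\Big\{1,\ (n\lambda^2)^{-\frac s{2s+3}}\Big\}.
\]
The order on the right is attained if $G_d\le K\nu_d$ for some $d$.
\end{corollary}

\begin{proof}
Taking $T=[0,1]$ gives $\Psi(b)\le(nb)^{-1/2}$. With \eqref{eq:opt}, this proves the upper bound. The lower bound follows from \eqref{eq:Flow} and the last term of \eqref{eq:Psi}. If $G_d\le K\nu_d$, every $T$ has $G_d(T^c)\ge1/2$ or $\nu_d(T)\ge1/(2K)$. Then $F_d(b)\gtrsim\min\{\lambda b,(nb)^{-1/2}\}$.
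\end{proof}

So the LIV rate is the right one when responders look like everyone else. Also, if take-up stays away from zero and one, then $\omega_n\to0$ exactly when $n\lambda^2\to\infty$. In that case the analogy with weak instruments gives the correct boundary. It need not give the correct rate.

\begin{corollary}\label{cor:sep}
Let $\Lambda=n\lambda^2\ge1$ and $\vartheta\in[0,1]$. Suppose that for each $d$ there is a set $T_d$ with $\nu_d(T_d)\le K\lambda$ and $\nu_d(T_d^c)\ge1/K$, and that $\lambda\vartheta/K\le r_d\le K\lambda\vartheta$ on $T_d^c$. Then
\[
\omega_n\asymp(n\lambda)^{-\frac s{2s+3}}+\Lambda^{-\frac s{2s+2}}+\min\Big\{(\vartheta/\Lambda)^{\frac s{3s+3}},\ \Lambda^{-\frac s{2s+3}}\Big\}.
\]
\end{corollary}

\begin{proof}
Put $f(b)=\min\{\vartheta b,(\Lambda b)^{-1/2}\}$. The choices $T=T_d$ and $T=[0,1]$ give
\[
F_d(b)\lesssim\lambda f(b)+\sqrt{\lambda/(nb)}.
\]
Any $T$ either contains or omits at least half of the $\nu_d$-mass of $T_d^c$, so $F_d(b)\gtrsim\lambda f(b)$. For $\vartheta>0$, the function $f$ on $(0,\infty)$ rises to a maximum of $(\vartheta/\Lambda)^{1/3}$ and then falls. Considering whether the maximizer lies below $b$, in $[b,1]$, or above $1$, we find
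\[
\sup_{b\le b'\le1}f(b')+\Lambda^{-1/2}\asymp\min\big\{(\vartheta/\Lambda)^{1/3},(\Lambda b)^{-1/2}\big\}+\Lambda^{-1/2}.
\]
This also holds for $\vartheta=0$. Since $\pi\ge1/K$, these bounds and \eqref{eq:Flow} show that $\Psi(b)/(\lambda b)$ and
\[
(n\lambda b^3)^{-1/2}+\Lambda^{-1/2}b^{-1}+\min\big\{(\vartheta/\Lambda)^{1/3}b^{-1},\ \Lambda^{-1/2}b^{-3/2}\big\}
\]
are of the same order once both are capped at one. Now apply \eqref{eq:opt}.
\end{proof}

\begin{example}[Recognizable responders]
Let $\lambda\le1/2$ and $L=1$. Half of the non-responders are treated, and non-responders' outcomes are uniform on $[0,1/2]$. Responders have uniform thresholds. Independently of the threshold, each of their potential outcomes is uniform on $[0,1/2]$ with probability $\vartheta$, and uniform on $(1/2,1]$ otherwise. Assumptions \ref{as:model}--\ref{as:disp} and the conditions on $T_d$ hold with $K=48$ and $T_d=(1/2,1]$.

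For $\vartheta=1$ we recover the LIV rate. For $\vartheta=0$ the exponent on $n\lambda^2$ improves from $s/(2s+3)$ to $s/(2s+2)$. The intermediate exponent $s/(3s+3)$ comes from the third term of \eqref{eq:Psi}.
\end{example}

When take-up is rare, the treated state reveals the number of responders accurately, and only the untreated outcomes matter.

\begin{corollary}\label{cor:rare}
If $\overline p^*\le K\lambda$, then
\[
\omega_n\asymp\inf_T\bigg\{G_0(T^c)+\Big(\frac{\nu_0(T)}{n\lambda^2}\Big)^{\frac s{2s+3}}\bigg\}.
\]
The same holds with the infimum restricted to the level sets $\{r_0>u\}$.
\end{corollary}

\begin{proof}
Taking $T=[0,1]$ in $F_1$ shows that the last three terms of \eqref{eq:Psi} are at most $\sqrt{K\lambda/(nb)}$. By \eqref{eq:Flow} and $F_0(b)\le\lambda b$, we get $\min\{\Psi(b),\lambda b\}\asymp F_0(b)$. Insert \eqref{eq:F} in \eqref{eq:omega}, exchange the two infima, and apply \eqref{eq:opt}. The empty set supplies the cap at one. The last claim follows from Lemma \ref{lem:dual}.
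\end{proof}

\section{Beyond the weak-instrument boundary}\label{sec:weak}

Separation between responders and non-responders does not have to be assumed directly. It arises in the textbook selection model when treatment is rare.

Let $(V,Y^\circ(0),Y^\circ(1))$ be jointly normal with standard marginals, and independent of a uniform $Z$. Here $V$ is the taste for treatment. Let $\rho_d\in(-1,1)$ be the fixed correlation between $V$ and $Y^\circ(d)$, and put $\rho=|\rho_0|$. For a fixed $\beta\in(0,1)$ and $n$ large, set
\begin{equation}\label{eq:roy}
D=\one\{V\ge v_Z\},\qquad\Pr(V\ge v_z)=(1+z)\,n^{-\beta}.
\end{equation}
The full incentive doubles take-up. The responders are those with $V\in[v_1,v_0]$. Their share is $\lambda=n^{-\beta}$ and their thresholds are uniform, so $m$ is exactly their MTE curve.

Let $Y(d)$ be $Y^\circ(d)$ censored at $\pm\log n$. With probability tending to one, no observation is affected. In this section, validity refers to Assumption \ref{as:model} with outcomes in $[-\log n,\log n]$ and with $s$ and $L$ fixed. The band is computed after rescaling outcomes to $[0,1]$, and is reported in the original units.

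\begin{theorem}\label{th:roy}
Consider the normal model above.
\begin{enumerate}
\item If $\beta<1/(2-\rho^2)$, let $a>0$ be the unique solution of
\begin{equation}\label{eq:a}
\Big(2+\frac3s\Big)a+2\beta-\Big(\rho\sqrt\beta-\sqrt{a(1-\rho^2)}\Big)_+^2=1 .
\end{equation}
With probability at least $1-\alpha$, the band covers $m$ and has width at most $n^{-a+o(1)}$, uniformly on compact subsets of $(0,1)$. For each $z\in(0,1)$, every valid interval for $m(z)$ has length at least $n^{-a-o(1)}$ with probability at least $1-3\alpha$.
\item If $\beta>1/(2-\rho^2)$, there is a constant $c>0$ such that every valid interval for $m(z)$ has length at least $c$ with probability at least $1-2\alpha-o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first check Assumptions \ref{as:model}--\ref{as:disp} for the rescaled model, with $K=\exp(C\sqrt{\log n})=n^{o(1)}$ and $n$ large. Constants in this proof may depend on $\beta$, $\rho_0$ and $\rho_1$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

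Uniformly in $z$, we have $v_z=\sqrt{2\beta\log n}\,(1+o(1))$. Mills' inequality gives $|dv_z/dz|=\lambda/\phi(v_z)\le1/v_z$. Since $\E[Y(d)\mid V=v]$ is 1-Lipschitz in $v$, the Lipschitz constant of $m$ tends to zero. Rescaling divides both $m$ and $L$ by $2\log n$, so the conditions on $m$ and $L$ hold.

Given $V=v\in[v_1,v_0]$, the law of $Y(d)$ has a density on $(-\log n,\log n)$ and two atoms. The logarithms of the density and of the atoms have derivatives in $v$ of order at most $\log n$. Since $v_0-v_1=O(1/\sqrt{\log n})$, Assumption \ref{as:reg}.1 follows. By the monotone likelihood ratio property of the bivariate normal, $r_0$ and $r_1$ are monotone. This gives Assumption \ref{as:reg}.2.

For the variance condition, let $f$ be the density of $Y^\circ(d)$ on an event $\{V\in A\}$, where $A$ is $[v_1,v_0]$, $(-\infty,v_0]$ or $[v_1,\infty)$. These cover the uncensored versions of $R_d$ and $\nu_d$. We have
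\[
(\log f)'(y)=-\frac{y-\rho_d\,\E[V\mid Y^\circ(d)=y,\ V\in A]}{1-\rho_d^2}.
\]
The conditional mean is that of a truncated normal, and is at most $|\rho_dy|+v_0+1$ in absolute value. So $\log f$ is $O(\log n)$-Lipschitz on $[-\log n,\log n]$. Outside this interval, it falls with slope at least one as $|y|$ grows. Each atom created by censoring is therefore at most the density at that endpoint.

The Lipschitz bound and the bound on the atoms pass to $\min(r_d,u)\nu_d=\min(R_d,u\nu_d)$. Take any measure with these two properties, and let $M$ be the maximum of its density. Its continuous part has mass at least of order $M/\log n$, and its atoms have mass at most $2M$. So the continuous part carries a share at least of order $1/\log n$, and has normalized density $O(\log n)$. The variance is therefore at least of order $(\log n)^{-3}$, or $(\log n)^{-5}$ after rescaling. This completes the check.

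\emph{Part 1.} The left side of \eqref{eq:a} is continuous, strictly increasing and unbounded in $a$, and equals $\beta(2-\rho^2)<1$ at $a=0$. So $a$ is well defined. By Theorems \ref{th:upper} and \ref{th:lower}, it remains to show that $\omega_n=n^{-a+o(1)}$. We use Corollary \ref{cor:rare}, which applies because $\overline p^*=2\lambda$. By symmetry take $\rho_0=\rho$, so that the level sets of $r_0$ are upper intervals, possibly empty.

Let $x=\rho\sqrt\beta-\sqrt{a(1-\rho^2)}$ and $T^*=\{y>x\sqrt{2\log n}\}$. Then
\[
G_0\big((T^*)^c\big)=\int_0^1\Phi\bigg(\frac{x\sqrt{2\log n}-\rho v_z}{\sqrt{1-\rho^2}}\bigg)dz=n^{-a+o(1)} .
\]
The density of $Y^\circ(0)$ on the event of being a never-taker is
\begin{equation}\label{eq:never}
\phi(y)\Pr(V<v_1\mid Y^\circ(0)=y)\ge\phi(y)/2\qquad\text{whenever }\rho y\le v_1 .
\end{equation}
Integrating over the unit interval starting at $x_+\sqrt{2\log n}$ gives $\nu_0(T^*)\ge n^{-x_+^2-o(1)}$. The normal tail bound gives $\nu_0(T^*)\le n^{-x_+^2}$. By \eqref{eq:a},
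\[
\Big(\frac{\nu_0(T^*)}{n\lambda^2}\Big)^{\frac s{2s+3}}=n^{-a+o(1)} .
\]
So both terms in Corollary \ref{cor:rare} equal $n^{-a+o(1)}$ at $T^*$. Any other upper interval either contains $T^*$ or is contained in it, and so makes one of the two terms at least as large. Hence $\omega_n=n^{-a+o(1)}$.

\emph{Part 2.} Again take $\rho_0=\rho$. On $I=[\rho v_0,\rho v_0+1]$, the density of $G_0(\cdot\mid t)$ is bounded below by a constant $\gamma>0$, for all $t$. For every $t$, add $\gamma$ to this density on the left half of $I$ and subtract $\gamma$ on the right half. This shifts $m$ by the constant $\gamma/4$, so the new law is in $\mathcal M$. Given $Z$, the observed density changes only for untreated outcomes in $I$, and by at most $\gamma\lambda$. By \eqref{eq:never},
\[
\chi^2\le\frac{2\gamma^2\lambda^2}{\phi(\rho v_0+1)}=n^{-\beta(2-\rho^2)+o(1)}=o(1/n).
\]
The total variation distance between the two laws of the sample tends to zero. So a valid interval contains both values of $m(z)$ with probability at least $1-2\alpha-o(1)$.
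\end{proof}

\begin{remark}
For $\rho>0$, equation \eqref{eq:a} divides the range of $\beta$ into four regions. Let $\beta_0=s(1-\rho^2)/(2s+3\rho^2)$.
\begin{itemize}
\item For $\beta\le\beta_0$, the positive part in \eqref{eq:a} vanishes and the LIV exponent is optimal.
\item For $\beta_0<\beta<1/2$, the LIV rate tends to zero but is too slow by a power of $n$.
\item For $1/2\le\beta<1/(2-\rho^2)$, the LIV rate does not tend to zero, yet the band shrinks.
\item For $\beta>1/(2-\rho^2)$, no valid interval shrinks.
\end{itemize}
The joint law of $(D,Z)$ does not depend on $\rho$. No first-stage diagnostic can therefore locate the last boundary. Indeed, since take-up is rare and $n\lambda\to\infty$, the first stage is precisely estimated in all four regions.
\end{remark}

Heavier tails can move the boundary all the way to $\beta=1$.

\begin{example}[Logistic selection]
Keep \eqref{eq:roy}, and let $Y^\circ(d)=c_dV+\varepsilon_d$, where $V$, $\varepsilon_0$ and $\varepsilon_1$ are independent standard logistic variables and $c_0\ge1$. Censor outcomes at $\pm\log^2n$, and use that range in the maintained model. Now $v_z=\beta\log n+O(1)$ has a bounded derivative. So $m$ has a bounded Lipschitz constant, which we assume is at most $L$. The logarithm of the logistic density is concave and 1-Lipschitz, so Assumption \ref{as:reg} holds with a fixed $K$.

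Take $T=\{y>(c_0\beta-\eta)\log n\}$ for a small $\eta>0$. Then $G_0(T^c)=O(n^{-\eta})$. For any $0<\theta<1/c_0$, Markov's inequality applied to $e^{\theta Y^\circ(0)}$ gives $\nu_0(T)=O(n^{-\theta(c_0\beta-\eta)})$. As $\eta\to0$ and $\theta\to1/c_0$, the resulting exponent for $\nu_0(T)/(n\lambda^2)$ approaches $\beta-1$. By Theorem \ref{th:upper} and Corollary \ref{cor:rare}, the band shrinks at a polynomial rate at interior points for every $\beta<1$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We have given a confidence band for the MTE curve that is valid for any share of non-responders, in a model with a randomized monotone scalar instrument, bounded outcomes and a known H\"older bound. At interior points, and at every law satisfying our regularity and dispersion conditions, its width is optimal up to a squared logarithm. The optimal width depends on who the responders are as well as on how many there are. With rare take-up in the censored normal Roy model, selection on unobservables moves the critical share of responders from $n^{-1/2}$ to $n^{-1/(2-\rho^2)}$.

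Our results concern rates. The constants in the band are conservative, and we have not studied its computation. Smoothness above one, several instruments, and the ends of the instrument's range are not covered by the width bounds. Misclassified treatment also needs a different argument, because the observed contrasts in \eqref{eq:window} then need not have a sign.

\end{document}
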